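# A short proof of the size and power guarantees for collective anomaly detection in high-dimensional VAR models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maeng, Eckley and Fearnhead (2021) introduced a lasso-based scan for a temporary sparse change in the coefficients of a VAR model. Their main theorems say that the scan controls the familywise error, has power tending to one and selects an interval that meets the anomaly. We give a short, self-contained proof. Completing a square bounds the test statistic from both sides, and a single Chernoff bound controls all the random terms. No restricted eigenvalue inequality, covering argument or optimality condition for the lasso is needed. The original statements omit two conditions that their proofs use, one on the interval lengths and one on the threshold. We prove the theorems under these conditions, with explicit constants and a weaker signal requirement, and show that they are false if either condition is dropped.

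*Keywords:* Collective anomaly; vector autoregression; lasso; scan statistic; Gaussian quadratic form

## 1 Introduction

A collective anomaly is a stretch of time during which a series departs from its usual dynamics. For a high-dimensional series those dynamics are often described by a vector autoregressive (VAR) model, and the departure may involve only a few coefficients. Changes in such models have been studied by Wang et al. (2019), Safikhani and Shojaie (2020) and Bai et al. (2020), and in a sequential setting by Tian and Safikhani (2024). Maeng, Eckley and Fearnhead (2021), henceforth MEF, take the usual dynamics as known and scan a family of intervals with an $\ell_1$-penalised likelihood ratio. Their Theorem 1 controls false alarms, and their Theorem 2 gives power and localisation. All our references to MEF concern the arXiv version of May 2021.

The original proofs draw on the theory of lasso estimation. Under the null they combine the KKT conditions with Proposition 2.4(b) of Basu and Michailidis (2015). That proposition rests on a cross-spectral estimate and three applications of the Hanson–Wright inequality. Under the alternative they use a restricted eigenvalue inequality, for which they refer to Lemma 13(b) of Wang et al. (2019). This in turn follows the discretisation and convex hull arguments of Loh and Wainwright (2012) and Basu and Michailidis (2015). A further step treats a signal–noise cross term as Gaussian, although the regressors depend on the noise. We know of no other proof of the two theorems.

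Testing needs much less than estimation does. After a square is completed, the statistic equals the signal energy in the interval plus a remainder. To bound the remainder from above we discard the square, and to bound it from below we make the square vanish. The sample Gram matrix therefore enters in one fixed direction only, and no uniform control over sparse directions is required. The random quantities that remain are inner products of Gaussian vectors, so one tail bound gives an event on which both theorems hold. A comparison of covariance matrices accounts for the non-stationarity that follows each switch of the coefficients.

The ingredients are classical. Taking a union bound over the scores and evaluating the objective at the true change are steps that we keep from MEF. The Parseval calculation in Lemma 1 is Proposition 2.3 of Basu and Michailidis (2015). Lemma 2 is a Gaussian case of the inequality of Hanson and Wright (1971), proved by the moment generating function calculation familiar from Laurent and Massart (2000). Absorbing the noise into the penalty is the usual first step of lasso theory (Bühlmann and van de Geer, 2011, Chapter 6). In related work, Ziemann (2022) gives elementary lower bounds for the empirical covariance of a causal Gaussian process, and Cho et al. (2024) detect changes in regression by scanning sample covariances. Our contribution is the reduction to these few ingredients, each proved in full below, together with the correction of the statements.

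Section 2 fixes the model and the test. Section 3 states the results and compares them with the original statements, and Section 4 comments on their scope. Complete proofs follow in the supplementary material.

## 2 Methodology

### 2.1 Problem setting

We treat any fixed order $q\ge1$. Write $z_t=(x_{t-1}',\dots,x_{t-q}')'$ and let the $p$-dimensional series satisfy

$$
x_t=A_tz_t+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}N(0,\Sigma_\varepsilon),\qquad t=1,\dots,T, \tag{1}
$$

where $\Sigma_\varepsilon$ is positive definite. The $p\times pq$ matrix $A_t$ equals $A^{(2)}$ on the anomaly $[\eta_1,\eta_2]$ and equals a known matrix $A^{(1)}$ elsewhere. The initial state $z_1$ has the stationary law associated with $A^{(1)}$ and is independent of $\varepsilon_1,\dots,\varepsilon_T$.

Put $\Theta=A^{(2)}-A^{(1)}$ and $\Theta_t=A_t-A^{(1)}$. The case of no anomaly is $\Theta=0$. The observable residuals are

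$$
y_t=x_t-A^{(1)}z_t=\Theta_tz_t+\varepsilon_t. \tag{2}
$$

The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\preceq$ for the positive semidefinite order. Limits are as $T\to\infty$, and the dimension and the model may vary with $T$.

### 2.2 Lasso-based approach

Let $\mathbb J$ be a family of integer intervals in $[1,T]$, each of length at least $L$. The statistic of MEF, written without vectorisation, is

$$
T^{\rm lasso}(J)=\sum_{t\in J}\|y_t\|_2^2-\min_{B\in\mathbb R^{p\times pq}}\Big\{\sum_{t\in J}\|y_t-Bz_t\|_2^2+\lambda\|B\|_1\Big\}. \tag{3}
$$

Their tuning parameter is

$$
\lambda=C\sqrt{L\ell},\qquad \ell=2\log p+\log T, \tag{4}
$$

for a constant $C>0$. An anomaly is declared when $\max_{J\in\mathbb J}T^{\rm lasso}(J)$ exceeds a threshold $\lambda^{\rm thr}>0$. Its location is estimated by any maximising interval $\hat I$.

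## 3 Theoretical results

We work under the four assumptions of MEF.

**Assumption 1.** For $j=1,2$, the VAR model with constant coefficient $A^{(j)}$ is stable, and its spectral density satisfies $aI\preceq 2\pi f_j(\omega)\preceq bI$ for almost every $\omega\in[-\pi,\pi]$. Here $0<a\le b<\infty$ are constants.

This assumption enters the results only through

$$
k=a^3/b^2,\qquad K=3qb^3/a^2 .
$$

**Assumption 2.** We have $\log(T\vee p)/L\to0$. If there is an anomaly, it contains an interval of $\mathbb J$.

We write $L_*\ge L$ for the length of the longest such interval.

**Assumption 3.** The number $d_0=\|\Theta\|_0$ is fixed.

**Assumption 4.** For some constants $\xi,C_2>0$, we have $L\|\Theta\|_2^2>C_2d_0^2\log^{1+\xi}(T\vee p)$ for all large $T$.

MEF phrase Assumption 4 for any $\xi>0$. One value suffices for our proofs, while our counterexample satisfies it for every value.

Two further conditions are used in the original proofs but do not appear in the original statements:

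$$
|J|\le RL\quad\text{for all }J\in\mathbb J,\text{ with }R\text{ a constant}, \tag{L}
$$

$$
\lambda^{\rm thr}\le \tfrac12 kL_*\|\Theta\|_2^2\quad\text{for all large }T. \tag{S}
$$

Condition (L) is needed where MEF apply a tail bound to a sum of $|J|$ terms with $L$ as the sample size. Condition (S), with $L$ in place of $L_*$ and a different constant, is inequality (c) in their proof of Theorem 2. They deduce it from Assumption 4, which does not imply it for their choice of threshold.

The first theorem concerns false alarms.

**Theorem 1.** *Suppose that Assumptions 1–2 and (L) hold, that $C\ge10K\sqrt R$, and that there is no anomaly. As soon as $L\ge25\ell$, and hence for all large $T$, every $\lambda^{\rm thr}>0$ satisfies*

$$
P\Big(\max_{J\in\mathbb J}T^{\rm lasso}(J)\le\lambda^{\rm thr}\Big)\ \ge\ P\Big(\max_{J\in\mathbb J}T^{\rm lasso}(J)=0\Big)\ \ge\ 1-4q\,e^{-(2\log p+\log T)}.
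$$

This is the bound of MEF with their constants identified as $C_4=4q$ and $C_5=1$. The second theorem concerns the alternative.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that there is an anomaly.*

*(a) If (S) holds, then for every constant $C>0$,*

$$
P\Big(\max_{J\in\mathbb J}T^{\rm lasso}(J)\le\lambda^{\rm thr}\Big)\to0 .
$$

*(b) If (L) holds and $C\ge10K\sqrt R$, then*

$$
P\big(\hat I\cap[\eta_1,\eta_2]\ne\emptyset\big)\to1 .
$$

*In each part the error probability is at most $4q/(p^2T)$ for all large $T$. Assumptions 3–4 may be replaced by the weaker requirement*

$$
L_*\|\Theta\|_2^2\ \ge\ \{4(10K+C)/k\}^2\,d_0\,\ell , \tag{5}
$$

*in which $d_0$ may grow with $T$.*

MEF take a threshold of order $\sqrt{L\log(T\vee p)}$. This satisfies (S) whenever $\sqrt{L\ell}=o(L_*\|\Theta\|_2^2)$, and in particular whenever $\|\Theta\|_2$ is bounded away from zero. A threshold of order $\log(T\vee p)$ satisfies (S) under Assumption 4 alone, and Theorem 1 permits it. So the whole range of signals in Assumption 4 is detected.

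The next theorem shows that neither added condition can be removed.

**Theorem 3.** *(a) Under Assumptions 1–2 and (L), with $C\ge10K\sqrt R$, any threshold $\lambda^{\rm thr}\ge2KRL\|\Theta\|_2^2$ gives power tending to zero.*

*For the remaining parts take $q=1$, $p=T$, $\Sigma_\varepsilon=I$, $A^{(1)}=0$, $L=\lfloor T^{1/3}\rfloor$ and any constant $C\ge10K$. Let $n\le T/2$ be integers with $n/L\to\infty$, however slowly. Let the anomaly, when present, be $[n+1,n+L]$, with $\Theta_{11}=L^{-3/8}$ and all other entries of $\Theta$ zero. Assumptions 1–4 then hold for both families below.*

*(b) If $\mathbb J$ consists of all intervals of length $L$, a threshold of exact order $\sqrt{L\log(T\vee p)}$ gives power tending to zero.*

*(c) If $[1,n]$ is added to that family, the false alarm probability at such a threshold tends to one. When the anomaly is present, $P(\hat I\cap[\eta_1,\eta_2]\neq\emptyset)\to0$.*

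By part (a), condition (S) is sharp up to a constant factor in every model for which (L) holds.

Random and seeded families (Fryzlewicz, 2014; Kovács et al., 2020) usually contain intervals much longer than $L$. They are covered once the penalty is scaled with the interval length, as in Wang et al. (2019).

**Corollary 1.** *If (3) is computed on each $J$ with the penalty $C\sqrt{|J|\ell}$, for a constant $C\ge10K$, then the conclusions of Theorems 1 and 2 hold without condition (L).*

## 4 Discussion

On one event of high probability, the statistic vanishes away from the anomaly and is comparable to $|J|\,\|\Theta\|_2^2$ inside it. This event does not depend on $\mathbb J$ or on $\lambda$. The intervals may therefore be chosen at random, or even from the data, provided that they meet the stated conditions. The argument never examines the minimiser in (3), which is why no estimation theory appears.

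We have treated the two main theorems of MEF, in which $A^{(1)}$ is known. Their comparison with least squares and their corollaries on an estimated $A^{(1)}$ are separate results that we do not address.

---

# Supplementary Material

## 1 Technical proofs

Lemma 1 turns Assumption 1 into covariance bounds, Lemma 2 is the tail bound, and Lemma 3 bounds the statistic from both sides. The theorems are then read off from Lemma 3.

**Lemma 1.** *Under Assumption 1, the stacked vector $(z_1,\dots,z_T)$ has covariance at most $KI$. Moreover $\Sigma_\varepsilon\preceq KI$, and $\operatorname{Cov}(z_t)\succeq kI$ for every $t$.*

**Proof of Lemma 1.** Let tildes denote the stationary process with coefficient $A^{(j)}$. For finitely many real vectors $v_t$, put $v(\omega)=\sum_tv_te^{-\mathrm it\omega}$. Then

$$
\operatorname{Var}\Big(\sum_tv_t'\tilde x_t\Big)=\int_{-\pi}^{\pi}v(\omega)^*f_j(\omega)v(\omega)\,d\omega ,
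$$

and by Parseval's identity this lies between $a\sum_t\|v_t\|_2^2$ and $b\sum_t\|v_t\|_2^2$. Hence $\Gamma_j=\operatorname{Cov}(\tilde z_t)$ satisfies $aI\preceq\Gamma_j\preceq bI$, and $\Sigma_\varepsilon\preceq\operatorname{Cov}(\tilde x_t)\preceq bI\preceq KI$. A stack of consecutive vectors $\tilde z_t$ repeats each $\tilde x_t$ at most $q$ times, so its covariance is at most $qbI$.

Now let $[t_0,t_1]$ be the segment before, during or after the anomaly, with coefficient $A^{(j)}$. The stack $(z_{t_0},\dots,z_{t_1+1})$ is a linear function of the independent inputs $z_{t_0}$ and $(\varepsilon_{t_0},\dots,\varepsilon_{t_1})$. Its covariance and that of its stationary counterpart are therefore

$$
M\operatorname{Cov}(z_{t_0})M'+N\qquad\text{and}\qquad M\Gamma_jM'+N,
$$

with the same $M$ and the same $N\succeq0$. So if $c^{-1}\Gamma_j\preceq\operatorname{Cov}(z_{t_0})\preceq c\,\Gamma_j$ for some $c\ge1$, these two covariances are also within a factor $c$ of each other.

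On the first segment $c=1$. The last vector of each stack starts the next one, and $\Gamma_1$ and $\Gamma_2$ are within a factor $b/a$ of each other. We may thus take $c=b/a$ on the second segment and $c=(b/a)^2$ on the third. This gives $\operatorname{Cov}(z_t)\succeq(a/b)^2aI=kI$, and each stack has covariance at most $(b/a)^2qbI=(K/3)I$. The bound for $(z_1,\dots,z_T)$ follows because the variance of a sum of three variables is at most three times the sum of their variances. ∎

**Lemma 2.** *Let $U$ and $W$ be centred, jointly Gaussian vectors of equal dimension. Suppose that each has covariance at most $KI$, with trace at most $Kn$. Then, for $0<\delta\le1$,*

$$
P\big(|U'W-E(U'W)|>\delta Kn\big)\le2e^{-n\delta^2/8}.
$$

**Proof of Lemma 2.** Write $U=Fg$ and $W=Gg$ with $g$ standard normal, and let $\nu_i$ be the eigenvalues of $(F'G+G'F)/2$. Then

$$
|\nu_i|\le\|F\|_{\rm op}\|G\|_{\rm op}\le K,\qquad \sum_i\nu_i^2\le\|F\|_{\rm op}^2\|G\|_2^2\le K^2n .
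$$

By rotation invariance, $D=U'W-E(U'W)$ has the law of $\sum_i\nu_i(g_i^2-1)$. For $|u|\le1/4$,

$$
\log Ee^{u(g_i^2-1)}=-u-\tfrac12\log(1-2u)=\sum_{m\ge2}\frac{(2u)^m}{2m}\le\frac{u^2}{1-2|u|}\le2u^2 .
$$

With $s=\delta/(4K)$, Markov's inequality gives $P(\pm D>\delta Kn)\le\exp(-s\delta Kn+2s^2K^2n)=e^{-n\delta^2/8}$. ∎

For an interval $J$, define the score, the signal energy and a noise level by

$$
S_J=\sum_{t\in J}\varepsilon_tz_t',\qquad Q_J=\sum_{t\in J}\|\Theta_tz_t\|_2^2,\qquad r_J=5K\sqrt{|J|\ell}.
$$

Note that $Q_J=0$ if $J$ contains no anomalous time point.

**Lemma 3.** *Let Assumption 1 hold and let $L\ge25\ell$. There is an event $\mathcal E$, with $P(\mathcal E)\ge1-4qe^{-\ell}$, on which the following hold for all intervals $J\subseteq[1,T]$ with $|J|\ge L$ and all $\lambda\ge0$.*

*(i) If $\lambda\ge2r_J$, then $0\le T^{\rm lasso}(J)\le Q_J\le2K|J|\,\|\Theta\|_2^2$.*

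*(ii) If $J\subseteq[\eta_1,\eta_2]$, then $T^{\rm lasso}(J)\ge(k|J|-r_J)\|\Theta\|_2^2-(2r_J+\lambda)\|\Theta\|_1$.*

**Proof of Lemma 3.** Let $\mathcal E$ be the event that, for all these intervals,

$$
\|S_J\|_\infty\le r_J\qquad\text{and}\qquad|Q_J-EQ_J|\le r_J\|\Theta\|_2^2 . \tag{6}
$$

We apply Lemma 2 with $n=|J|$ and $\delta=5\sqrt{\ell/|J|}\le1$, so that $\delta Kn=r_J$.

- For entry $(i,j)$ of $S_J$, take $U=(\varepsilon_{t,i})_{t\in J}$ and $W=(z_{t,j})_{t\in J}$. Here $E(U'W)=0$, since $\varepsilon_t$ is independent of $z_t$.
- For $Q_J$, take $U=W=(\Theta_tz_t/\|\Theta\|_2)_{t\in J}$. If $\Theta=0$ there is nothing to prove.

The hypotheses of Lemma 2 follow from Lemma 1, because $\|\Theta_t\|_{\rm op}\le\|\Theta\|_2$ and

$$
k\|\Theta_t\|_2^2\le E\|\Theta_tz_t\|_2^2\le K\|\Theta_t\|_2^2. \tag{7}
$$

There are at most $(qp^2+1)T^2\le2qe^{2\ell}$ scalar inequalities in (6), and each fails with probability at most $2e^{-25\ell/8}\le2e^{-3\ell}$. Hence $P(\mathcal E)\ge1-4qe^{-\ell}$.

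Substituting (2) into (3) and completing the square gives

$$
T^{\rm lasso}(J)=Q_J+\max_B\Big\{2\langle S_J,B\rangle-\lambda\|B\|_1-\sum_{t\in J}\|(B-\Theta_t)z_t\|_2^2\Big\}. \tag{8}
$$

On $\mathcal E$ we have $|\langle S_J,B\rangle|\le r_J\|B\|_1$ for every $B$.

If $\lambda\ge2r_J$, the expression in braces is never positive, so $T^{\rm lasso}(J)\le Q_J$. Taking $B=0$ gives $T^{\rm lasso}(J)\ge0$. The last bound in (i) follows from (6), (7) and $r_J\le K|J|$.

If $J\subseteq[\eta_1,\eta_2]$, taking $B=\Theta$ makes the sum in (8) vanish. Hence $T^{\rm lasso}(J)\ge Q_J-(2r_J+\lambda)\|\Theta\|_1$, and (ii) follows from (6) and (7). ∎

Since $\ell\le3\log(T\vee p)$, Assumption 2 gives $\ell/L\to0$. Lemma 3 therefore applies for all large $T$.

**Proof of Theorem 1.** For $J\in\mathbb J$, condition (L) gives $2r_J\le10K\sqrt{RL\ell}\le\lambda$. With no anomaly $Q_J=0$, so by Lemma 3(i) every statistic is zero on $\mathcal E$. ∎

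**Proof of Theorem 2.** Assumptions 3–4 imply (5) for all large $T$, so we assume only (5). Let $J_*\in\mathbb J$ be an interval of length $L_*$ inside the anomaly. We have $\lambda\le C\sqrt{L_*\ell}$ and $\|\Theta\|_1\le\sqrt{d_0}\,\|\Theta\|_2$. On $\mathcal E$, Lemma 3(ii) then gives

$$
\frac{T^{\rm lasso}(J_*)}{L_*\|\Theta\|_2^2}\ \ge\ k-5K\sqrt{\frac{\ell}{L_*}}-(10K+C)\sqrt{\frac{d_0\ell}{L_*\|\Theta\|_2^2}}\ >\ \frac k2 \tag{9}
$$

for all large $T$, because the second term tends to zero and the third is at most $k/4$. Under (S) this yields $T^{\rm lasso}(J_*)>\lambda^{\rm thr}$, which proves (a).

In (b) we again have $\lambda\ge2r_J$ for all $J\in\mathbb J$. On $\mathcal E$, every interval that misses the anomaly has statistic zero by Lemma 3(i), whereas $T^{\rm lasso}(J_*)>0$ by (9). Every maximiser therefore meets the anomaly.

In both parts the error probability is at most $P(\mathcal E^c)\le4q/(p^2T)$. ∎

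This completes the proof of the two main theorems. The remaining arguments concern the two added conditions.

**Proof of Theorem 3.** On $\mathcal E$, Lemma 3(i) bounds every statistic by $2KRL\|\Theta\|_2^2$. This proves (a).

In the example, $2\pi f_1=I$ and $2\pi f_2(\omega)=\operatorname{diag}(|1-L^{-3/8}e^{\mathrm i\omega}|^{-2},1,\dots,1)$. Once $L^{-3/8}\le1/2$, Assumption 1 holds with $a=4/9$ and $b=4$. Assumptions 2 and 3 are immediate. Assumption 4 holds for every $\xi$, since $L\|\Theta\|_2^2=L^{1/4}$ grows as a power of $T$. On $\mathcal E$, every interval of length $L$ has statistic at most $2KL^{1/4}=o(\sqrt{L\log T})$. This proves (b).

For (c) it is enough to show that, with or without the anomaly,

$$
P\big(T^{\rm lasso}([1,n])>\sqrt T\big)\to1. \tag{10}
$$

Indeed, $\sqrt T$ eventually exceeds both the threshold and $2KL^{1/4}$, and $[1,n]$ misses the anomaly.

On $[1,n]$ we have $y_t=x_t=\varepsilon_t$. Put

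$$
V=\sum_{t=1}^nx_{t-1,1}^2\sim\chi^2_n,\qquad g_i=V^{-1/2}\sum_{t=1}^n\varepsilon_{t,i}\,x_{t-1,1},\quad i=2,\dots,T.
$$

Conditioning on the first coordinate series shows that the $g_i$ are independent standard normal variables. In (3), allow only the entries $\beta_i=B_{i1}$ with $i\ge2$ to be nonzero. This gives

$$
T^{\rm lasso}([1,n])\ \ge\ \sum_{i=2}^T\max_{\beta_i}\big\{2\sqrt Vg_i\beta_i-V\beta_i^2-\lambda|\beta_i|\big\}=\sum_{i=2}^T\Big(|g_i|-\frac{\lambda}{2\sqrt V}\Big)_+^2 .
$$

Here $\lambda=C\sqrt{3L\log T}$, $V/n\to1$ in probability and $L/n\to0$. Hence $\lambda/(2\sqrt V)=o_P(\sqrt{\log T})$. With probability tending to one, each index with $|g_i|>\frac12\sqrt{\log T}$ therefore contributes at least $1$ to the sum. By the normal tail estimate, the number of such indices is binomial with mean $T^{7/8+o(1)}$. By Chebyshev's inequality it exceeds $\sqrt T$ with probability tending to one, which proves (10). ∎

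**Proof of Corollary 1.** The proofs of Theorems 1 and 2 use only two properties of the penalty. It must be at least $2r_J$ on intervals containing no anomalous time point, and at most $C\sqrt{L_*\ell}$ on $J_*$. For $C\ge10K$, the penalty $C\sqrt{|J|\ell}$ has both properties, whatever the lengths in $\mathbb J$. ∎
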